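# Removing Loops from Fuzzy Answer Set Programs One Rule at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The completion of a fuzzy answer set program can be read off its rules, whereas its loop formulas depend on the program as a whole. We ask whether loop formulas can be avoided by rewriting each rule separately, according to a fixed pattern, and then taking the completion. We consider finite programs whose rule bodies are t-norms of literals.

Such a rewriting does not exist with the minimum and an involutive negator. It does exist with any continuous Archimedean t-norm and an involutive negator, and in particular in Łukasiewicz logic. It has linear size, uses two shared auxiliary atoms per atom, and needs neither strict inequalities nor constants that depend on the size of the program.

We then show that uniqueness is expensive. Suppose the connectives are continuous and semialgebraic, and each answer set must correspond to exactly one model. For programs in which $m$ atoms occur positively in bodies, $\Theta(m)$ shared auxiliary atoms per atom are then necessary in the worst case, and sufficient. By comparison, logarithmically many suffice for classical programs, and one suffices if the discontinuous Gödel negator is added to the Łukasiewicz connectives.

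## 1 Introduction

Fuzzy answer set programming (FASP) applies the stable model semantics to programs whose atoms take values in $[0,1]$. Janssen, Schockaert, Vermeir and De Cock (2012) reduced FASP to model finding in fuzzy logic. Extending the work of Lin and Zhao (2004), they showed that the answer sets of a program with t-norms in its bodies are the models of its completion and its loop formulas.

For a Łukasiewicz program without loops the completion suffices, and it has three attractive properties.

- It is *local*: each rule contributes to it independently of the other rules.
- It is *continuous*, so its models form a closed set. As Janssen et al. point out, this is necessary for an implementation by mixed integer programming (MIP).
- It is *one-to-one*: each answer set corresponds to a single model.

Loop formulas give up the first property. The ordered completion of Alviano and Peñaloza (2015) is much smaller, but it uses integer ranks whose range grows with the program.

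In this paper we ask which of the three properties can be kept in the presence of loops. For Łukasiewicz programs the answer is that any two can be kept, but not all three. To make this quantitative, we allow each atom to be accompanied by $k$ auxiliary atoms through which the translations of different rules communicate. We call $k$ the *width*. Our main contributions are the following.

1. If a continuous Archimedean t-norm and an involutive negator are available, there is a local translation of width 2 and linear size that introduces no other connectives (Theorem 1). With the minimum in place of the Archimedean t-norm, there is no local translation of any width (Proposition 3).
2. There are pairs of programs that share $2n$ atoms, but whose translations must share $\Omega(n^2)$ atoms if the result is one-to-one and its connectives are continuous and semialgebraic (Theorem 2). This holds however large the translations are. Consequently, the optimal width of such local translations is $\Theta(m)$ for programs in which $m$ atoms occur positively in bodies (Corollary 2).

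The second result separates FASP from classical ASP, where Janhunen (2004) obtained a one-to-one translation using counters of logarithmic length.

Sections 2 and 3 recall the necessary background. Section 4 defines local translations and examines what standard techniques give. Section 5 presents the translation of width 2, and Section 6 proves the lower bound. We discuss the assumptions in Section 7 and related work in Section 8, and conclude in Section 9.

## 2 Preliminaries

A **t-norm** is an increasing, commutative and associative operation $T$ on $[0,1]$ with neutral element $1$. It satisfies $T(x,y)\le\min(x,y)$. The usual examples are
$$T_m(x,y)=\min(x,y),\qquad T_l(x,y)=\max(0,x+y-1),\qquad T_p(x,y)=xy .$$

A continuous t-norm is **Archimedean** if $T(x,x)<x$ for $0<x<1$, as is the case for $T_l$ and $T_p$. Such a t-norm has an **additive generator** (see Klement et al. 2000). This is a continuous, strictly decreasing map $g:[0,1]\to[0,\infty]$ with $g(1)=0$ and
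$$g(T(x,y))=\min\big(g(x)+g(y),\,g(0)\big).\tag{1}$$
Every positive multiple of $g$ is again a generator.

A **negator** is a decreasing map $N$ on $[0,1]$ that exchanges $0$ and $1$. If it is **involutive**, meaning that $N(N(x))=x$, then it is continuous and has a unique fixpoint, which lies in $(0,1)$. An example is $N_l(x)=1-x$. The **Gödel negator** $N_m$ maps $0$ to $1$ and every other value to $0$.

A subset of $\mathbb R^K$ is **semialgebraic** if it is defined by a Boolean combination of polynomial inequalities with real coefficients. A map is semialgebraic if its graph is. We call a connective **tame** if it is continuous and semialgebraic. Thus $T_m,T_l,T_p$ and $N_l$ are tame, while $N_m$ is not.

Section 6 uses four standard facts. For (F1) and (F2) see van den Dries (1998, Chapter 4), for (F3) see Bochnak et al. (1998, Theorem 9.3.2), and for (F4) see Matoušek (2003).

**(F1)** Finite unions, products, closures and semialgebraic images of semialgebraic sets are semialgebraic. Dimension is the maximum on finite unions, is additive on products, is preserved by closure, and does not increase under semialgebraic maps. A semialgebraic subset of $\mathbb R^d$ has dimension $d$ iff it has non-empty interior. A non-empty semialgebraic set of dimension $d$ has a coordinate projection to $\mathbb R^d$ whose image has dimension $d$.

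**(F2)** Let $Y$ be semialgebraic of dimension $d+e$, with $e\ge0$, and let $\pi$ be a coordinate projection to $\mathbb R^d$. The points $p$ with $\dim(Y\cap\pi^{-1}(p))>e$ form a semialgebraic set of dimension less than $d$.

**(F3)** (Hardt triviality.) Let $f:X\to\mathbb R^d$ be continuous and semialgebraic, and let $X_1,\dots,X_l$ be semialgebraic subsets of $X$. Then $\mathbb R^d$ has a finite partition into semialgebraic sets $C$, each with the following property. There are a space $F$, subsets $F_i\subseteq F$, and a homeomorphism $\Phi:C\times F\to f^{-1}(C)$ such that $f(\Phi(u,a))=u$ and $\Phi(C\times F_i)=X_i\cap f^{-1}(C)$.

**(F4)** (Borsuk–Ulam.) If $\psi:S^j\to\mathbb R^K$ is continuous and $\psi(w)\ne\psi(-w)$ for all $w$, then $K\ge j+1$.

## 3 Fuzzy Answer Set Programming

We follow Janssen et al. (2012). A **rule** has the form
$$r:\quad h\leftarrow T(b_1,\dots,b_q).$$
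Its head $h$ is an atom or a constant from $[0,1]$. In the latter case $r$ is a **constraint**. Each $b_i$ is an atom, a constant, or a negator applied to an atom. We write $B(r)$ for the body, and $\mathrm{pos}(r)$ for the set of atoms that occur unnegated in it.

A **program** $P$ is a finite set of rules. Its **positive atoms** are those that belong to some $\mathrm{pos}(r)$. It is a program **over** $\Sigma$ if its t-norms and negators belong to the set $\Sigma$.

An interpretation $M$ assigns values in $[0,1]$ to the atoms. It is a **model** of $P$ if no body has a larger value than its head. The reduct $P^M$ replaces each negated atom by its value under $M$. The monotone operator $\Pi_{P^M}$ sends an interpretation $J$ to the interpretation that gives each atom $a$ the largest $J$-value of a body for $a$ in $P^M$, with $\max\emptyset=0$. A model $M$ is an **answer set** if it is the least fixpoint of $\Pi_{P^M}$.

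An interpretation $M$ is a model of the **completion** $\mathrm{comp}(P)$ if it satisfies the constraints of $P$ and, for each atom $a$, the *completion equation*
$$M(a)=\max\{M(B(r)) : r\in P\text{ has head }a\}.$$
By convention, atoms that do not occur in $P$ have value $0$. If $P$ has no loops, that is, no cyclic positive dependencies, then its answer sets are the models of $\mathrm{comp}(P)$ (Janssen et al. 2012, Proposition 3).

Let $P^\circ$ be $P$ together with a **null rule** $a\leftarrow0$ for each atom $a$ of $P$. Given a model $M$, a rule $r$ of $P^\circ$ whose head is an atom $h$ is **active** if $M(B(r))=M(h)$. Put $D_{-1}=\emptyset$, and let $D_i$ be the set of heads of active rules $r$ with $\mathrm{pos}(r)\subseteq D_{i-1}$. These sets increase with $i$. An atom is **derived** if it belongs to some $D_i$, and its **depth** is the least such $i$.

The next lemma is essentially the ranking characterization of Alviano and Peñaloza (2015). We include the short proof.

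**Lemma 1.** Let $M$ be a model of $P$, and let $\Pi=\Pi_{P^M}$. If $a\in D_i$, then $\Pi^{i+1}(\mathbf 0)(a)=M(a)$. Moreover, $M$ is an answer set iff every atom of $P$ is derived.

*Proof.* Let $L$ be the least fixpoint of $\Pi$. Since $\Pi(M)\le M$, we have $\Pi^j(\mathbf 0)\le L\le M$ for all $j$. Suppose that the active rule $r$ puts $a$ in $D_i$. By induction, $\Pi^i(\mathbf 0)$ agrees with $M$ on $\mathrm{pos}(r)$, so $\Pi^{i+1}(\mathbf 0)(a)\ge M(B(r))=M(a)$. This proves the first claim, and shows that $L=M$ if all atoms are derived.

Now suppose that the set $U$ of atoms that are not derived is non-empty. Consider the rules of $P^\circ$ with head in $U$ and no positive atom in $U$, and let $\beta$ be the largest value of their bodies. None of these rules is active, so $M(a)>\beta$ for some $a\in U$.

Let $J$ equal $\min(M,\beta)$ on $U$ and $M$ elsewhere. Then $\Pi(J)\le M$. Moreover, each body in $P^M$ with head in $U$ has $J$-value at most $\beta$, either by the choice of $\beta$ or because it contains an atom of $U$. Hence $\Pi(J)\le J$, which gives $L\le J$ and so $L\neq M$. ∎

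**Example 1.** Janssen et al. consider the program
$$a\leftarrow0.3,\qquad a\leftarrow b,\qquad b\leftarrow a .$$
The models of its completion are given by $M(a)=M(b)\ge0.3$. If both values are $0.3$, then $a$ has depth $0$ and $b$ has depth $1$. For larger values the first rule is not active, and neither atom is derived.

## 4 Local Translations

Fix $k\ge0$, and associate with each atom $a$ new atoms $a^1,\dots,a^k$, called its **companions**.

**Definition 1 (Local translation).** A **local translation of width $k$** for a class $\mathcal C$ of programs assigns a program $\tau(r)$ to each rule $r$ occurring in $\mathcal C$, subject to the following conditions.

1. Each atom of $\tau(r)$ is an atom of $r$, a companion of such an atom, or a new atom that is *private* to $r$, meaning that it occurs in the translation of no other rule.
2. If the atoms of $r$ are renamed injectively, then $\tau(r)$ is renamed accordingly.
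3. For $P\in\mathcal C$, put $\tau(P)=\bigcup_{r\in P}\tau(r)$. The answer sets of $P$ are exactly the restrictions of the models of $\mathrm{comp}(\tau(P))$ to the atoms of $P$.

The translation is **one-to-one** if different models have different restrictions.

The program $\tau(P)$ may itself have loops, since only its completion matters. For instance, a rule $p\leftarrow p$ on its own leaves the value of $p$ free.

If an involutive negator $N$ is available, such loops are easily removed. Replace each positive body atom $b$ in $\tau(r)$ by $N(\bar b)$, where $\bar b$ is private and has the single rule $\bar b\leftarrow N(b)$. Each model of the completion extends uniquely to the new atoms. The new program has no positive atoms, so its answer sets are the models of its completion. Thus a local translation also yields a rule-by-rule transformation into programs without loops.

We first adapt two familiar techniques. The first is level ranking, which works well if we can test whether a value is strictly positive.

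**Proposition 1.** If $\Sigma$ contains $T_l$, $N_l$ and $N_m$, then the programs over $\Sigma$ have a one-to-one local translation over $\Sigma$ of width 1.

*Proof.* Let $\tau(r)$ contain $r$ and, for each atom $a$ of $r$, the rules $a^1\leftarrow N_m(a)$ and $0\leftarrow N_m(a^1)$. If the head of $r$ is an atom $h$, add the following rules, in which $v,d,u,y$ are private:
$$v\leftarrow B(r),\qquad d\leftarrow T_l(h,N_l(v)),\qquad u\leftarrow N_l(b^1)\quad(b\in\mathrm{pos}(r)),$$
$$y\leftarrow T_l(N_l(u),N_m(d),N_l(y)),\qquad h^1\leftarrow y .$$

The original atoms must form a model $M$ of $\mathrm{comp}(P)$. Given $M$ and the values of the companions, the private atoms are determined. In particular, $y=\frac12\min_{b\in\mathrm{pos}(r)}b^1$ if $r$ is active (with $\min\emptyset=1$), and $y=0$ otherwise.

The completion equations of the companions therefore have the form $\ell=F(\ell)$, where $F$ is monotone and is a contraction with factor $\frac12$ in the maximum norm. Their unique solution is the limit of the increasing sequence $F^i(\mathbf 0)$. By induction, $F^{i+1}(\mathbf 0)$ is positive exactly at the companions of atoms in $D_i$. Hence the new constraints hold iff all atoms are derived, and Lemma 1 applies. ∎

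The second technique is to unroll the fixpoint computation. It needs no new connectives, but it does need a bound on the program.

**Proposition 2.** The programs over $\Sigma$ with at most $m$ positive atoms have a one-to-one local translation over $\Sigma$ of width $m$.

*Proof.* Leave constraints unchanged. Replace any other rule $h\leftarrow B$ by the rules $h^{i+1}\leftarrow B^i$ for $0\le i\le m$. Here $B^i$ is obtained by replacing each unnegated atom $b$ by $b^i$, where $b^0$ means the constant $0$, and $h^{m+1}$ means $h$.

Let $M$ be the interpretation of the original atoms, and let $\Pi=\Pi_{P^M}$. The completion equations say that $a^i$ has value $\Pi^i(\mathbf 0)(a)$ and that $M=\Pi^{m+1}(\mathbf 0)$. It remains to see that $\Pi^{m+1}(\mathbf 0)$ is the least fixpoint $L$ of $\Pi$.

Apply Lemma 1 to $L$, which is the answer set of $P^M$ without its constraints. If an atom has depth $i$, then there are positive atoms of depths $i-1,\dots,0$. So all depths are at most $m$, and $\Pi^{m+1}(\mathbf 0)=L$. ∎

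For the minimum there is no local translation that works for programs of all sizes, even with the Gödel negator.

**Proposition 3.** Let $N$ be an involutive negator. The programs whose rules have the forms $a\leftarrow1$ and $a\leftarrow b$ have no local translation over $\{T_m,N,N_m\}$, of any width.

*Proof.* Suppose that $\tau$ is such a translation. By condition 2 it uses only finitely many constants. Let $C$ be a finite set that is closed under $N$ and contains these constants, $0$, $1$ and the fixpoint of $N$.

The negator $N$ pairs up the open intervals of $[0,1]\setminus C$. Choose a point in each interval in such a way that $N$ permutes the chosen points. Let $\varphi$ fix $C$ and send each interval to its chosen point. Then $\varphi$ commutes with $\min$, $\max$, $N$ and $N_m$, and so it maps models of $\mathrm{comp}(\tau(P))$ to models. Its range $V$ is finite and does not depend on $P$.

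Let $P$ consist of $a_0\leftarrow1$ and the rules $r_i:a_i\leftarrow a_{i-1}$ for $1\le i\le n$. Then $\mathrm{comp}(\tau(P))$ has a $V$-valued model $M$ in which all $a_i$ have value $1$. For $0<i<n$, the *record* of $i$ lists two values for $a_i$ and for each of its companions: the largest value of a body for that atom in $\tau(r_i)$, and the largest in $\tau(r_{i+1})$. The value of the atom is the larger of the two.

There are at most $|V|^{2k+2}$ records. For large $n$, some $i$ and $j\ge i+2$ therefore have the same record. Let $P'$ be the cycle obtained from $r_{i+1},\dots,r_j$ by renaming $a_j$ to $a_i$. Since the records agree, $M$ induces a model of $\mathrm{comp}(\tau(P'))$ in which all atoms of $P'$ have value $1$. But the only answer set of $P'$ is $\mathbf 0$. ∎

## 5 A Local Translation with Continuous Connectives

In Proposition 1, levels are halved along each rule, and the Gödel negator excludes level $0$. Without this test, a loop could justify itself at level $0$. No closed condition on a level can exclude $0$ while admitting all the values $2^{-i}$.

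We therefore allow level $0$, and add a second companion that prevents any finite program from using it. This companion follows an aperiodic relation, which we borrow from the tilings of Kari (1996). For $\theta,\theta'\in[1,3]$, write
$$\theta\leadsto\theta'\quad\text{iff}\quad\theta'=2\theta\ \text{ or }\ 3\theta'=2\theta .$$

**Lemma 2.** The relation $\leadsto$ has an infinite path $\theta_0\leadsto\theta_1\leadsto\cdots$ and has no cycle.

*Proof.* If $\theta\le\frac32$, then $2\theta\in[1,3]$, and otherwise $\frac23\theta\in[1,3]$. So every point has a successor. A cycle of length $i\ge1$ would give $2^i=3^j$ for some integer $j\geq 0$, which is impossible. ∎

In the rest of this section, $\Sigma$ contains a continuous Archimedean t-norm $T$ and an involutive negator $N$. We choose a generator $g$ of $T$ with $g(0)>9$, and write $\kappa$ for the fixpoint of $N$.

A **term** is built from atoms and constants using $\min$, $\max$ and the connectives in $\Sigma$. A **condition** is built from inequalities $s\le t$ between terms using "and" and "or". A constraint can only compare a body with a constant, so we must first show that conditions can be expressed.

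**Lemma 3.** For each condition $\chi$ there is a program $E(\chi)$ over $\Sigma$, of size linear in $\chi$, whose heads are fresh atoms or constants, with the following property. An interpretation satisfies $\chi$ iff it can be extended to the fresh atoms so that their completion equations and the constraints of $E(\chi)$ hold.

*Proof.* We claim that for $u,v\in[\kappa,1]$,
$$u\le v\quad\text{iff}\quad T(u,w)\le\kappa\le T(v,w)\ \text{ for some }w\in[0,1].\tag{2}$$
If $u\le v$, use continuity to choose $w$ with $T(v,w)=\kappa$. Conversely, since $g(\kappa)<g(0)$, the right-hand side and (1) give
$$g(v)+g(w)\le g(\kappa)\le g(u)+g(w).$$
Hence $g(w)$ is finite and $g(v)\le g(u)$, which proves the claim.

For arbitrary $u,v\in[0,1]$, we have $u\le v$ iff both
$$\max(u,\kappa)\le\max(v,\kappa)\quad\text{and}\quad\max(N(v),\kappa)\le\max(N(u),\kappa).$$
Indeed, if $u>v$, then the first inequality fails when $u>\kappa$, and the second fails otherwise.

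We can thus apply (2) twice to each inequality in $\chi$, each time with a fresh $w$. Next, $\kappa\le t$ is equivalent to $N(t)\le\kappa$. The conjunction of $s\le\kappa$ and $t\le\kappa$ is $\max(s,t)\le\kappa$, and their disjunction is $\min(s,t)\le\kappa$. So there is a single term $t_\chi$, of linear size, such that $\chi$ holds iff $t_\chi\le\kappa$ for some values of the atoms $w$.

Let $E(\chi)$ contain the rules $w\leftarrow w$, rules that define a fresh atom for each subterm of $t_\chi$, and the constraint $\kappa\leftarrow z$, where $z$ is the atom for $t_\chi$. A maximum is defined by two rules with the same head, and a minimum by $\min(s,t)=N(\max(N(s),N(t)))$. ∎

Each atom $a$ receives two companions. Given an interpretation $M$, we call $\lambda(a)=g(M(a^1))$ the **level** of $a$, and $\theta(a)=g(M(a^2))$ its **phase**. We require
$$\mathrm{Range}(a):\qquad\lambda(a)\le1\quad\text{and}\quad1\le\theta(a)\le3 .$$
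This is a condition, since it compares $a^1$ and $a^2$ with the constants $g^{-1}(1)$ and $g^{-1}(3)$.

Within these ranges, (1) and $g(0)>9$ show that doubling or tripling a level or a phase amounts to applying $T$ to two or three copies of the companion. For example, $3\theta(h)=2\theta(b)$ is the condition $T(h^2,h^2,h^2)=T(b^2,b^2)$. We read the following definition in this way.

**Definition 2 (Support condition).** Let $r$ be a rule whose head is an atom $h$. If $\mathrm{pos}(r)=\emptyset$, then $\mathrm{Sup}(r)$ is the condition that $h\le B(r)$ and $\lambda(h)=1$. Otherwise, $\mathrm{Sup}(r)$ is the conjunction of:

1. $h\le B(r)$;
2. $2\lambda(h)\le\lambda(b)$ for all $b\in\mathrm{pos}(r)$;
3. $2\lambda(h)=\lambda(b)$ and $\theta(b)\leadsto\theta(h)$ for some $b\in\mathrm{pos}(r)$.

**Definition 3 (The translation).** The program $\tau(r)$ consists of:

1. the rule $r$;
2. for each atom $a$ of $r$, the rule $a^1\leftarrow a^1$ and the program $E(\mathrm{Range}(a))$;
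3. for each rule $r'$ with an atom $h$ as its head, where $r'$ is either $r$ or the null rule of an atom of $r$, the rules
$$p\leftarrow p,\qquad h^2\leftarrow p,\qquad E\big(p\le0\ \text{ or }\ \mathrm{Sup}(r')\big).$$

A separate atom $p$ is used for each $r'$. These atoms, and the fresh atoms of the programs $E(\cdot)$, are private to $r$.

**Theorem 1.** Let $\Sigma$ contain a continuous Archimedean t-norm $T$ and an involutive negator $N$. Then $\tau$ is a local translation of width 2 for all programs over $\Sigma$. The size of $\tau(r)$ is linear in that of $r$, and its connectives are $T$, $N$ and those of $r$.

*Proof.* Only condition 3 of Definition 1 needs proof.

*Completeness.* Let $M$ be an answer set of $P$. By Lemma 1, every atom $a$ has a depth $i$. Give its companions the values for which $\lambda(a)=2^{-i}$ and $\theta(a)=\theta_i$, using the path from Lemma 2. Then $\mathrm{Range}(a)$ holds.

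For each atom $h$, of depth $i$, choose an active rule $r'\in P^\circ$ that puts $h$ in $D_i$. If $i=0$, then $\mathrm{pos}(r')=\emptyset$. Otherwise, all atoms of $\mathrm{pos}(r')$ have depth at most $i-1$, and one of them has depth exactly $i-1$. In both cases $\mathrm{Sup}(r')$ holds.

For each $h$, give one atom $p$ belonging to its chosen rule the value of $h^2$. Give all other atoms $p$ the value $0$. The completion equations of the original atoms, the companions and the atoms $p$ now hold, and so do the constraints of $P$ and all the conditions. By Lemma 3, this interpretation extends to a model of $\mathrm{comp}(\tau(P))$.

*Soundness.* Let $M$ be a model of $\mathrm{comp}(\tau(P))$. Its restriction is a model of $P$, and by Lemma 3 all the conditions hold.

For each atom $h$ of $P$ we have $\theta(h)\le3<g(0)$, so $M(h^2)>0$. By the completion equation of $h^2$, one of the corresponding atoms $p$ has a positive value. Hence some rule $r_h\in P^\circ$ with head $h$ satisfies $\mathrm{Sup}(r_h)$. In particular, $r_h$ is active.

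Suppose that $\lambda(h)=0$ for some $h$. Then $\mathrm{pos}(r_h)\neq\emptyset$, and item 3 of Definition 2 gives an atom $b$ with $\lambda(b)=0$ and $\theta(b)\leadsto\theta(h)$. We can repeat this step from $b$. As $P$ has finitely many atoms, we obtain a cycle of $\leadsto$, contradicting Lemma 2.

So all levels are positive, and item 2 gives $\lambda(b)>\lambda(h)$ for all $b\in\mathrm{pos}(r_h)$. By induction in order of decreasing level, all atoms are derived. By Lemma 1, the restriction of $M$ is an answer set. ∎

For $T_l$ and $N_l$ we can take $g(x)=10(1-x)$. The only constants that $\tau$ introduces are then $0$, $0.5$, $0.7$, $0.9$ and $1$.

**Example 2.** The answer set in Example 1 extends to a model with $\lambda(a)=1$, $\theta(a)=1$, $\lambda(b)=\frac12$ and $\theta(b)=2$. If instead $M(a)=M(b)>0.3$, then $a$ and $b$ must support each other. The levels allow this, with $\lambda(a)=\lambda(b)=0$. The phases do not, because one turn around the loop multiplies $\theta(a)$ by $4$, $\frac43$ or $\frac49$.

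Together with Proposition 3, Theorem 1 settles the question for the usual t-norms.

**Corollary 1.** Let $\Sigma$ consist of an involutive negator and a non-empty subset of $\{T_m,T_l,T_p\}$. The programs over $\Sigma$ have a local translation over $\Sigma$ iff $\Sigma$ contains $T_l$ or $T_p$.

## 6 One-to-One Translations

The translation of Theorem 1 is not one-to-one. One might try to repair this by insisting on shortest derivations, as in Proposition 1. However, depths jump when a rule ceases to be active, whereas in a continuous one-to-one translation the auxiliary values must vary continuously with the answer set. We now show that, for tame connectives, no repair is essentially narrower than the unrolling of Proposition 2.

Fix any t-norm $T$, an involutive negator $N$, and $n\ge3$. Below, $1\le t<n$ and $1\le j\le n$. The program $P_1$ consists of
$$c_1\leftarrow1,\qquad v_j\leftarrow T(c_t,N(x_{tj})),\qquad v_j\leftarrow c_n,$$
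$$x_{tj}\leftarrow N(\bar x_{tj}),\qquad\bar x_{tj}\leftarrow N(x_{tj}).$$
The program $P_2$ consists of
$$c_{t+1}\leftarrow T(c_t,v_j,N(y_{tj})),\qquad y_{tj}\leftarrow N(\bar y_{tj}),\qquad\bar y_{tj}\leftarrow N(y_{tj}).$$

The two programs share the $2n$ atoms $c_1,\dots,c_n,v_1,\dots,v_n$, and these are the only positive atoms. Intuitively, the programs take turns. In round $t$, $P_1$ derives some of the atoms $v_j$, and $P_2$ needs a suitable one to start the next round.

For matrices $x,y\in[0,1]^{(n-1)\times n}$, let $I_{x,y}$ be the following interpretation. The shared atoms have value $1$, the atoms $x_{tj}$ and $y_{tj}$ have the values given by the matrices, and $\bar x_{tj}$ and $\bar y_{tj}$ have the negations of these values. Put $O_t(x)=\{j:x_{tj}=0\}$.

**Lemma 4.** The interpretation $I_{x,y}$ is an answer set of $P_1\cup P_2$ iff
$$O_t(y)\cap\big(O_1(x)\cup\dots\cup O_t(x)\big)\ne\emptyset\quad\text{for all }t<n.\tag{3}$$

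*Proof.* Clearly $I_{x,y}$ is a model, and the unshared atoms have depth $0$. The rule for $v_j$ that contains $x_{tj}$ is active iff $j\in O_t(x)$. The rule for $c_{t+1}$ that contains $y_{tj}$ is active iff $j\in O_t(y)$.

If (3) holds, then $c_1,\dots,c_n$ are derived in turn, and hence so are all $v_j$. If (3) fails at $t$, let $U$ consist of $c_{t+1},\dots,c_n$ and the $v_j$ with $j\notin O_1(x)\cup\dots\cup O_t(x)$. Every active rule with head in $U$ has a positive atom in $U$, so no atom of $U$ is derived. Now apply Lemma 1. ∎

The next lemma shows that a round with $q$ alternatives costs about $q/2$ dimensions. What matters is that this cost is added to the dimension already in use.

For a finite set $R$ with $q\ge2$ elements, let $\mathbb S_R$ be the unit sphere in $\{w\in\mathbb R^R:\sum_jw_j=0\}$. It has dimension $q-2$. We write $\operatorname{argmin}w$ for the set of indices at which $w$ is smallest.

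**Lemma 5.** Let $X$ be the disjoint union of non-empty semialgebraic sets $X_S$, indexed by the non-empty subsets $S\subseteq R$. Let $\mu:X\to\mathbb R^K$ be continuous and semialgebraic. Suppose that:

1. $\mu(X_S)\cap\mu(X_{S'})=\emptyset$ whenever $S\cap S'=\emptyset$;
2. for every open $V\subseteq X$ that meets $X_R$, there is a continuous map $\sigma:\mathbb S_R\to V$ with $\sigma(w)\in X_{\operatorname{argmin}w}$ for all $w$.

Then $\dim\mu(X)\ge\dim\mu(X_R)+(q-2)/2$.

*Proof.* Write $\dim\mu(X_R)=d$ and $\dim\mu(X)=d+e$. We first pass to a slice in which the $d$ old dimensions are fixed.

By (F1), there is a coordinate projection $\pi:\mathbb R^K\to\mathbb R^d$ such that $f=\pi\circ\mu$ maps $X_R$ onto a set of dimension $d$. Apply (F3) to $f$ and the sets $X_S$. For one part $C$ of the resulting partition, $C\cap f(X_R)$ contains an open ball $U$. (If $d=0$, then $U$ is the single point of $\mathbb R^0$.) By (F2), we can choose $p\in U$ such that
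$$Y=\mu(X)\cap\pi^{-1}(p)$$
has dimension at most $e$.

The set $V=f^{-1}(U)$ is open in $X$ and meets $X_R$. Using the homeomorphism $\Phi$ for $C$, define
$$\rho:V\to f^{-1}(p),\qquad\rho(\Phi(u,a))=\Phi(p,a).$$
This map is continuous and sends $V\cap X_S$ into $X_S$ for each $S$. Take $\sigma$ from assumption 2, and put $\psi=\mu\circ\rho\circ\sigma$. Then $\psi$ maps $\mathbb S_R$ continuously into $Y$, and $\psi(w)\in\mu(X_{\operatorname{argmin}w})$.

No $w\in\mathbb S_R$ is a constant vector, so $\operatorname{argmin}w$ and $\operatorname{argmin}(-w)$ are disjoint. By assumption 1, $\psi(w)\ne\psi(-w)$.

Finally, some linear map to $\mathbb R^{2e+1}$ is injective on $Y$. Indeed, the set $\{\alpha(y-y'):\alpha\in\mathbb R,\ y,y'\in Y\}$ has dimension at most $2e+1$ by (F1). If $K>2e+1$, projecting along a vector outside this set is injective on $Y$ and lowers $K$ by one, and this step can be repeated.

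Composing $\psi$ with this linear map and applying (F4) gives $2e+1\ge q-1$. ∎

We can now prove the lower bound. It does not assume that the two programs are translated rule by rule, and it places no limit on the size or the constants of their translations.

**Theorem 2.** Let $Q_1$ and $Q_2$ be programs with tame connectives, such that no $y_{tj}$ or $\bar y_{tj}$ occurs in $Q_1$, and no $x_{tj}$ or $\bar x_{tj}$ occurs in $Q_2$. Suppose that restriction is a bijection from the models of $\mathrm{comp}(Q_1\cup Q_2)$ to the answer sets of $P_1\cup P_2$. Then $Q_1$ and $Q_2$ share at least $(n-1)(n-2)/8$ atoms.

*Proof.* Let $s$ be the number of shared atoms. Let $Z$ be the set of matrices $x$ for which every $O_t(x)$ is non-empty. By Lemma 4, $I_{x,x}$ is an answer set iff $x\in Z$. For $x\in Z$, let $M_x$ be its unique extension to a model of $\mathrm{comp}(Q_1\cup Q_2)$.

*Step 1: $M_x$ depends continuously on $x$.* Since the connectives are tame, the models of the completion form a compact semialgebraic set. So do those models in which all atoms $c_1,\dots,c_n,v_1,\dots,v_n$ have value $1$ and each $x_{tj}$ has the same value as $y_{tj}$. These are exactly the models $M_x$. Reading off $x$ is thus a continuous bijection from a compact set onto $Z$. Its inverse $x\mapsto M_x$ is therefore continuous, and it is also semialgebraic.

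*Step 2: gluing models.* For each atom shared by $Q_1$ and $Q_2$, record two values under $M_x$: the largest value of a body for that atom in $Q_1$, and the largest in $Q_2$. This defines a continuous semialgebraic map $\mu:Z\to\mathbb R^{2s}$. We claim that for $x,y\in Z$,
$$\mu(x)=\mu(y)\quad\text{implies that }(x,y)\text{ satisfies (3)}.\tag{4}$$

Suppose that $\mu(x)=\mu(y)$. The value of a shared atom is the larger of its two recorded values, so $M_x$ and $M_y$ agree on the shared atoms. Let $M$ agree with $M_x$ on the atoms of $Q_1$ and with $M_y$ on those of $Q_2$.

Each constraint, and each completion equation of an unshared atom, involves only one of the two programs, and so holds in $M$. The equations of the shared atoms hold because their recorded values are unchanged. Thus $M$ is a model of the completion. Its restriction $I_{x,y}$ is an answer set, and (4) follows from Lemma 4.

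*Step 3: a partition of $Z$.* For a tuple $\mathbf A=(A_1,\dots,A_{n-1})$ of non-empty subsets of $\{1,\dots,n\}$, put
$$Z(\mathbf A)=\{x:O_t(x)=A_t\text{ for all }t\},\qquad\delta(\mathbf A)=\dim\mu(Z(\mathbf A)).$$
If $\mathbf A'\subseteq\mathbf A$ componentwise, then $Z(\mathbf A)$ lies in the closure of $Z(\mathbf A')$. By the continuity of $\mu$ and (F1),
$$\mathbf A'\subseteq\mathbf A\quad\text{implies}\quad\delta(\mathbf A')\ge\delta(\mathbf A).\tag{5}$$

*Step 4: adding up the rounds.* We choose distinct indices $j_1,\dots,j_{n-1}$ in turn. Write
$$R_t=\{1,\dots,n\}\setminus\{j_1,\dots,j_t\},\qquad\mathbf A^t=(\{j_1\},\dots,\{j_t\},R_t,\dots,R_t).$$
The choices will ensure that
$$\delta(\mathbf A^t)\ge\delta(\mathbf A^{t-1})+\frac{n-t-1}{2}\qquad(1\le t<n).\tag{6}$$

Suppose that $j_1,\dots,j_{t-1}$ have been chosen. Let $R=R_{t-1}$, which has $q=n-t+1\ge2$ elements. For non-empty $S\subseteq R$, let $\mathbf A[S]$ be $\mathbf A^{t-1}$ with its $t$-th entry replaced by $S$, and put $X_S=Z(\mathbf A[S])$. In particular, $X_R=Z(\mathbf A^{t-1})$. We check the two assumptions of Lemma 5.

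For the first, let $x\in X_S$ and $y\in X_{S'}$, where $S\cap S'=\emptyset$. Then $O_t(y)=S'$ is disjoint from
$$O_1(x)\cup\dots\cup O_t(x)=\{j_1,\dots,j_{t-1}\}\cup S .$$
So (3) fails, and $\mu(x)\ne\mu(y)$ by (4).

For the second, let $z\in V\cap X_R$. Obtain $\sigma(w)$ from $z$ by replacing the entry $z_{tj}=0$ by $\eta\,(w_j-\min_iw_i)$, for each $j\in R$. If $\eta>0$ is small enough, then for all $w\in\mathbb S_R$ we have $\sigma(w)\in X_{\operatorname{argmin}w}$ and $\sigma(w)\in V$.

By Lemma 5 and (F1), some $S$ satisfies $\delta(\mathbf A[S])\ge\delta(\mathbf A^{t-1})+(q-2)/2$. Choose any $j_t\in S$. Then $\mathbf A^t\subseteq\mathbf A[S]$, and (5) gives (6).

Since $\delta(\mathbf A^0)\ge0$, summing (6) yields
$$2s\ \ge\ \delta(\mathbf A^{n-1})\ \ge\ \sum_{t=1}^{n-1}\frac{n-t-1}{2}\ =\ \frac{(n-1)(n-2)}4 .\qquad∎$$

**Corollary 2.** Let $\Sigma$ be a set of tame connectives that contains a t-norm and an involutive negator. Let $k(m)$ be the least width of a one-to-one local translation, with tame connectives, for the programs over $\Sigma$ with at most $m$ positive atoms. Then
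$$\frac m{32}-2\ \le\ k(m)\ \le\ m .$$
In particular, no such translation exists for the class of all programs over $\Sigma$.

*Proof.* The upper bound is Proposition 2. For the lower bound we may assume that $m\ge6$. Put $n=\lfloor m/2\rfloor$. If $\tau$ has width $k$, then $\tau(P_1)$ and $\tau(P_2)$ share at most $2n(k+1)$ atoms. Theorem 2 gives
$$k+1\ \ge\ \frac{(n-1)(n-2)}{16n}\ >\ \frac{n-3}{16}\ \ge\ \frac{m-7}{32}.\qquad∎$$

## 7 Discussion

For Łukasiewicz programs, the results can be summarized as follows. By Corollary 2, there is no row with three positive entries.

| Translation | Local, of fixed width | Łukasiewicz connectives only | One-to-one |
|---|---|---|---|
| Loop formulas (Janssen et al. 2012) | no | yes | yes |
| Proposition 1 | yes | no | yes |
| Theorem 1 | yes | yes | no |

The lower bound is not caused by our use of the completion as the target. Replace $Q_1$ and $Q_2$ by any two systems of constraints with compact semialgebraic solution sets, and let $\mu(x)$ list the values of the shared variables. The proof of Theorem 2 then applies as it stands. The bound therefore also holds for pairs of finite Łukasiewicz theories, and for pairs of bounded mixed integer programs with any number of private integer variables.

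Theorem 1 relies on programs being finite. For the infinite program with rules $a_i\leftarrow a_{i+1}$, the support conditions can be met with all atoms true and all levels $0$, because every phase has a predecessor under $\leadsto$. The theorem also relies on exact arithmetic, since levels can be exponentially small and $2^i3^{-j}$ comes arbitrarily close to $1$. We make no claim about its performance with floating point solvers.

Some cases remain open. The proof of Theorem 2 needs the connectives to be semialgebraic, and we do not know whether continuity alone is enough. The programs in that theorem have $\Theta(m^2)$ atoms in total, so in terms of the total number of atoms the lower bound on the width is a square root. We also have not treated continuous t-norms that are neither Archimedean nor the minimum, or determined whether width 1 is possible in Theorem 1.

## 8 Related Work

The use of rankings to exclude circular justifications goes back to Ben-Eliyahu and Dechter (1994) and Fages (1994). It underlies the translations of classical ASP into difference logic (Niemelä 2008) and into MIP (Liu et al. 2012). Lifschitz and Razborov (2006) showed, under a complexity assumption, that polynomial translations into propositional logic need auxiliary atoms.

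The closest work on FASP is that of Alviano and Peñaloza (2015). Their ordered completion is a theory for satisfiability modulo theories solvers, in which each atom has an integer rank between $1$ and the number of atoms. They also state a linear bound on the number of fixpoint iterations. Lemma 1 and Propositions 1 and 2 are adaptations of these known ideas. What is new in Theorem 1 is that ranks can be enforced by closed conditions on a fixed compact range, with no dependence on the size of the program.

Janhunen (2006) proved that positive body atoms cannot be removed from classical programs by a faithful and modular translation, for a stricter notion of modularity than ours. His non-modular translation (Janhunen 2004) is one-to-one and stores levels in binary counters of logarithmic length. Corollary 2 shows that such counters have no one-to-one analogue with tame fuzzy connectives.

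Several tools come from other areas. The pumping argument in Proposition 3 is of the kind used for locally checkable proofs (Göös and Suomela 2016). Multiplication by $2$ and $\frac23$ as a source of aperiodicity is due to Kari (1996). The gluing argument in Step 2 of Theorem 2 is the usual rectangle property of communication protocols, and bounds on the dimension of real-valued messages were studied by Mount and Reiter (1974) and Abelson (1980). In our setting, Theorem 1 shows that messages of dimension $O(n)$ suffice when they need not be unique. The quadratic bound thus comes from the continuity that uniqueness enforces, which Lemma 5 exploits once in every round.

## 9 Conclusion

We have studied whether the loops of a FASP program can be handled one rule at a time. With a continuous Archimedean t-norm and an involutive negator they can, using two companions per atom, after which the completion alone describes the answer sets. With the minimum in place of the Archimedean t-norm they cannot. If each answer set must moreover correspond to a single model, and the connectives are continuous and semialgebraic, then unrolling the fixpoint computation has optimal width, up to a constant factor, as a function of the number of positive atoms.
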